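# Replicas Supply Their Own Magic: Exact Toffoli States from Unknown Pure Many-Qubit States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint measurements on replicas give access to nonlinear properties of quantum states, but their circuits generally contain non-Clifford gates. We show that pure or nearly pure replicas can supply these gates themselves. A fixed auxiliary-free adaptive Clifford circuit turns eight copies of an unknown $n$-qubit pure state into an exact Toffoli state. For every $n$, its success probability lies between $7M/8$ and $M$, where $M$ is the linear stabilizer entropy of order three. Consequently, Clifford circuits reproduce every polynomial-size measurement on replicas of a pure state with polynomially many replicas. The classical processing is efficient when $M$ is at least inverse polynomial. The construction tolerates an arbitrary admixture of weight up to $M/16$, and in that regime it gives Clifford-only shadows of $\rho^t$ for every $t$. The cost of $\Theta(1/M)$ replicas for one Toffoli state is optimal even if the state is known, and seven replicas of a Haar-random state succeed only with exponentially small probability.

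---

*Introduction—*Nonlinear properties such as $\mathrm{tr}(O\rho^t)$ underlie entanglement spectroscopy and virtual distillation. Classical shadows [1] estimate them at a cost exponential in the qubit number $n$, which joint measurements on $t$ replicas avoid [2,3]. In the auxiliary-free replica shadow (AFRS) protocol of Liu, Li, Yuan, Zhu and Zhou [3], the joint measurement for $t=2$ needs only Clifford gates, mid-circuit measurements and feed-forward. Their circuit for $t=3$ is non-Clifford, and they leave the resources for general $t$ open. This raises a broader question: what can be measured using only the operations that suffice for $t=2$?

Non-Clifford gates are normally supplied by magic states [4,5], and any *known* pure non-stabilizer state can serve as their source [6]. A learner, however, holds replicas of an *unknown* state. Rizzo and Leone recently showed that a few replicas of an unknown pure single-qubit state can be concentrated into an exact magic state [7]. The obvious ways of applying this to a many-qubit state fail. For a typical state, discarding $n-1$ qubits leaves an almost maximally mixed qubit. Measuring them leaves different states in different replicas, unless exponentially unlikely outcomes coincide.

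Here we solve the many-qubit problem with no loss in $n$. The method is to nest the parity check of AFRS and stop before the last three qubits are measured. It follows that the Clifford operations of two-replica AFRS are universal for measuring pure states, and sufficiently pure non-stabilizer states, when more replicas are available. We also prove limits on the number of replicas, the yield and the tolerable noise.

*The two-replica parity check—*A *stabilizer protocol* consists of stabilizer ancillas, Clifford gates, Pauli measurements, discarding, classical randomness and feed-forward, all assumed noiseless. It is *auxiliary-free* if it uses no qubits other than those of the replicas. Measured qubits may be reused.

Bit strings are added modulo two. Given $\mathbf s\ne0$, fix a position $i$ with $s_i=1$. Every string can be written uniquely as $\mathbf u+x\mathbf s$ with $u_i=0$ and $x\in\{0,1\}$. To *measure a register modulo $\mathbf s$*, apply CNOTs from qubit $i$ to the other qubits in the support of $\mathbf s$, then measure all qubits except $i$. This reveals $\mathbf u$ and keeps $x$ as a coherent qubit. The $t=2$ circuit of Ref. [3] measures the sum $\mathbf s$ of two registers, then one register modulo $\mathbf s$, and finally the remaining qubit in the $X$ basis.

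We apply this step in the Bell basis of two replicas,
$$
|B_{\mathbf a}\rangle=2^{-n/2}\sum_{\mathbf y}(-1)^{\mathbf a'\cdot\mathbf y}|\mathbf y,\mathbf y+\mathbf a''\rangle,\qquad \mathbf a=(\mathbf a',\mathbf a'')\in\mathbb F_2^{2n}.
$$
The swap has eigenvalue $(-1)^{q(\mathbf a)}$ on this vector, where $q(\mathbf a)=\mathbf a'\cdot\mathbf a''$. Every pure state therefore obeys the familiar selection rule
$$
\langle B_{\mathbf a}|\psi^{\otimes2}\rangle=0\quad\text{if } q(\mathbf a)=1. \tag{1}
$$

Our target state and our measure of magic [8] are
$$
|\mathrm{Tof}\rangle=\frac12\sum_{x,y\in\{0,1\}}|x,y,xy\rangle,\qquad M(\psi)=1-2^{-n}\sum_P\langle\psi|P|\psi\rangle^6,
$$
where $P$ runs over the $4^n$ Pauli strings. We use three known facts.

- **(F1)** $M$ vanishes on stabilizer states, and every pure $\psi$ has fidelity at least $1-2M(\psi)$ with some stabilizer state [9].
- **(F2)** The largest fidelity of $|\mathrm{Tof}\rangle^{\otimes r}$ with a stabilizer state is $(9/16)^r$ [10].
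- **(F3)** A stabilizer protocol implements one Toffoli gate exactly by consuming one copy of $|\mathrm{Tof}\rangle$ [4].

*Framework of replica concentration—*Divide eight replicas into four pairs. Rotate each pair so that $|B_{\mathbf a}\rangle\mapsto|\mathbf a\rangle$, using $n$ CNOTs and $n$ Hadamard gates. This gives four registers, with basis labels $\mathbf a_1,\dots,\mathbf a_4$. Then perform three rounds.

1. Add registers 1, 2 and 3 into register 4 and measure it. The result is $\mathbf s=\mathbf a_1+\mathbf a_2+\mathbf a_3+\mathbf a_4$. Reject if $\mathbf s=0$.
2. Add register 1 into registers 2 and 3, and measure both modulo $\mathbf s$. This gives results $\mathbf u,\mathbf v$ and leaves qubits $x,y$.
3. Using CNOTs controlled by $x$ and $y$, add $y\mathbf u+x\mathbf v$ into register 1. Measure it modulo $\mathbf s$. This gives a result $\mathbf w$ and leaves a qubit $z$.

The results determine four strings $\mathbf b_{xy}=\mathbf w+y\mathbf u+x\mathbf v+xy\,\mathbf s$.

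**Observation 1.** *Let the four registers start in $|\phi\rangle^{\otimes4}$, where $|\phi\rangle=\sum_{\mathbf a}\phi(\mathbf a)|\mathbf a\rangle$ is arbitrary. After the three rounds, the remaining qubits are in the unnormalized state*
$$
\sum_{c\in\{0,1\}}A_c\sum_{x,y}|x,y,xy+c\rangle,\qquad A_c=\prod_{x,y}\phi(\mathbf b_{xy}+c\,\mathbf s). \tag{2}
$$

Thus the symmetry of the replicas produces the output of a Toffoli gate whose target starts in the unknown state $A_0|0\rangle+A_1|1\rangle$. The selection rule removes this remaining dependence on $\psi$. Call $c$ *allowed* if $q(\mathbf b_{xy}+c\,\mathbf s)=0$ for all $x,y$. By Eq. (1), $A_c=0$ whenever $c$ is not allowed. The circuit accepts if exactly one value of $c$ is allowed, and then applies $X^c$ to the third qubit.

**Theorem 1.** *For every $n$ and every $n$-qubit pure state $\psi$, the circuit applied to $\psi^{\otimes8}$ outputs exactly $|\mathrm{Tof}\rangle$ whenever it accepts. Its acceptance probability satisfies*
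$$
\tfrac78\,M(\psi)\le p(\psi)\le M(\psi). \tag{3}
$$

The circuit is auxiliary-free and independent of $\psi$. It uses $O(n)$ gates and $O(n)$ classical operations. For a Haar-random state the mean of $p$ is $7/8-O(2^{-n})$, although learning such a state takes exponentially many copies. Observation 1 and Theorem 1 are proved in the END MATTER, and all later statements in the Supplemental Material.

*Clifford-only replica measurements—*An *$(N,G)$ measurement* is a circuit on $N$ replicas with classical output. It may use Clifford gates, measurements, feed-forward, at most $G$ Toffoli gates and at most $G$ ancillas in $|0\rangle$. Since this gate set is universal, every polynomial-size measurement can be approximated in this form.

**Theorem 2.** *For every $(N,G)$ measurement and $0<\epsilon\le1/5$, there are auxiliary-free stabilizer protocols, independent of the input state, with the following performance.*

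*(a) On a pure state with $M=M(\psi)>0$, the output distribution is reproduced exactly, using at most $N+64G/(7M)$ replicas in expectation.*

*(b) Let $\tau$ be any state, and suppose that*
$$
\rho=\lambda|\psi\rangle\langle\psi|+(1-\lambda)\tau,\qquad M=M(\psi)>0,\qquad 0\le1-\lambda\le M/16. \tag{4}
$$
*On $\rho$, the distribution is reproduced within total variation distance $\epsilon$, using $N+O\big(GM^{-1}\,\mathrm{polylog}(G/\epsilon)\big)$ replicas in expectation.*

*(c) On every pure state, with no condition on $M$, the distribution is reproduced within distance $\epsilon$, using $O\big(N\epsilon^{-2}(G+\log\frac1\epsilon)+n^2\big)$ replicas.*

*In (a) and (b), the added running time is polynomial in $n$ and the number of replicas. In (c), the classical post-processing may take exponential time.*

The last qualification is unavoidable unless $\mathsf{BQP}=\mathsf{BPP}$, because efficient stabilizer protocols on stabilizer inputs are classically simulable. Part (c) shows that every property of pure states that can be efficiently tested or estimated has polynomial sample complexity with Clifford circuits alone.

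*Estimating a collection of nonlinear properties—*Theorem 2 gives replica shadows of every order. Let $\|\cdot\|_{\rm sh}$ be the shadow norm of the local or global Clifford ensemble [1], and let $O_{l,0}$ be the traceless part of $O_l$.

**Corollary 1.** *Suppose that $\rho$ satisfies Eq. (4), and let $\rho_A$ be its reduced state on any subsystem, possibly the whole system. For $t\ge2$ and observables $O_1,\dots,O_L$ on $A$, put*
$$
K=\Big\lceil\epsilon^{-2}\log(2L/\delta)\,\max_l\big(\|O_{l,0}\|_{\rm sh}^2+\|O_l\|_\infty^2\big)\Big\rceil .
$$
*An auxiliary-free stabilizer protocol estimates every $\mathrm{tr}(O_l\rho_A^t)$ within $\epsilon$, with probability at least $1-\delta$, using $\widetilde O(ntK/M)$ replicas in expectation. Here $\widetilde O$ hides a factor $\mathrm{polylog}(ntK/\delta)$.*

Compared with the $O(tK)$ replicas of AFRS, removing all non-Clifford gates costs a factor $\widetilde O(n/M)$. As in AFRS, the observables enter only in post-processing once the number of shots is fixed.

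*Limits of replica concentration—*Write $d=2^n$.

**Theorem 3.** *(a) If a stabilizer protocol, possibly tailored to a pure state $\psi$, converts $\psi^{\otimes k}$ into $|\mathrm{Tof}\rangle$ with heralded success probability $p$, then $p\le13kM(\psi)$.*

*(b) Let $k\le n^{1/3}$ and $\rho=\lambda|\psi\rangle\langle\psi|+(1-\lambda)\mathbb I/d$, with $0\le\lambda\le1$. Apply to $\rho^{\otimes k}$ a stabilizer protocol that is independent of $\psi$ and has at most $n/2$ output qubits. Let $\omega$ be its output averaged over Haar-random $\psi$. If $k\le7$, or if $\lambda\le1/2$, then $\omega$ is within trace distance $2^{-\Omega(n/k)}$ of a mixture of stabilizer states.*

*(c) In the setting of (b), for any $\lambda$ and any $k\le n^{1/3}$, the fidelity of $\omega$ with $|\mathrm{Tof}\rangle^{\otimes r}$ is at most $2^k(9/16)^r+2^{-\Omega(n/k)}$.*

By Theorem 1 and part (a), producing one Toffoli state with constant probability takes $\Theta(1/M)$ replicas of every pure non-stabilizer state, known or unknown. A success flag can be included among the outputs in (b). Hence eight is the smallest replica number for which a state-independent protocol has a success probability that does not decay with $n$ on typical states. Part (c) shows that, for $k\le n^{1/3}$, a constant yield per replica is the best possible on typical states.

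We now compare with earlier work. First, the idea of exact universal magic concentration, and its link to $M$, are due to Ref. [7], which treats a single qubit; see also Ref. [11] for symmetric states of qubits. Theorem 1 holds uniformly in the size of each replica. Second, the quantity $M$ and its Bell-sampling interpretation come from the stabilizer test of Gross, Nezami and Walter [9]. That test detects magic, whereas the present circuit extracts it. Third, pseudomagic states give upper bounds on efficient state-independent distillation [12]. Theorem 1 gives a constant lower bound on its rate for all pure states with $M$ bounded away from zero. Last, measurement modulo an earlier outcome is taken from Ref. [3]. It is this step that removes the need for coinciding outcomes.

*Discussions—*The permutation symmetry that makes replicas useful for estimation is also a source of non-Clifford gates, at a rate independent of the system size. The same holds for dynamics: applied to a Choi state, Theorem 1 extracts an exact Toffoli state with positive probability from eight parallel uses of any unknown non-Clifford unitary.

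Two questions remain. For large Haar-random states with white noise, concentration works at $\lambda=0.94$ and fails for $\lambda\le1/2$; the exact threshold is open. Also, this failure is proved only for $k\le n^{1/3}$, and we do not know whether it persists for exponentially many replicas.

## END MATTER

*Proof of Observation 1—*After the Bell rotations, all gates permute computational basis states and all measurements are in that basis. For fixed results, each triple $(x,y,z)$ therefore comes from exactly one input tuple, determined by
$$
\mathbf a_1=\mathbf w+y\mathbf u+x\mathbf v+z\mathbf s,\quad \mathbf a_2=\mathbf a_1+\mathbf u+x\mathbf s,\quad \mathbf a_3=\mathbf a_1+\mathbf v+y\mathbf s,\quad \sum_j\mathbf a_j=\mathbf s .
$$
Write $z=xy+c$. Substitution gives
$$
(\mathbf a_1,\mathbf a_2,\mathbf a_3,\mathbf a_4)=(\mathbf b_{x,y},\ \mathbf b_{x,y+1},\ \mathbf b_{x+1,y},\ \mathbf b_{x+1,y+1})+c\,(\mathbf s,\mathbf s,\mathbf s,\mathbf s).
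$$
Changing $x$ and $y$ at fixed $c$ only permutes these four strings. The amplitude $\prod_j\phi(\mathbf a_j)$ thus equals $A_c$. ∎

*Proof of Theorem 1—*Take $\phi(\mathbf a)=\langle B_{\mathbf a}|\psi^{\otimes2}\rangle$. On acceptance only the allowed $c$ contributes to Eq. (2), so the corrected output is $|\mathrm{Tof}\rangle$.

To compute $p$, imagine also measuring $x,y,z$. The whole circuit then draws four independent samples $\mathbf a_j$ from $|\phi|^2$. All have $q(\mathbf a_j)=0$, so their value of $c$ is allowed. The other value corresponds to the strings $\mathbf a_j+\mathbf s$. Hence the circuit accepts exactly when at least one of the bits
$$
e_j=q(\mathbf a_j+\mathbf s),\qquad j=1,\dots,4,
$$
equals one. This includes the case $\mathbf s=0$, where all $e_j$ vanish.

Let $[\mathbf a,\mathbf b]=q(\mathbf a+\mathbf b)+q(\mathbf a)+q(\mathbf b)$ be the symplectic form. Then $e_j=q(\mathbf s)+[\mathbf a_j,\mathbf s]$, so modulo two
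$$
e_1+e_2+e_3+e_4=0,\qquad e_1+e_2=[\mathbf a_1+\mathbf a_2,\ \mathbf a_3+\mathbf a_4]. \tag{5}
$$

Let $P_{\mathbf b}$ be the Pauli string proportional to $X^{\mathbf b''}Z^{\mathbf b'}$. The operator $P_{\mathbf b}\otimes P_{\mathbf b}$ has eigenvalue $(-1)^{q(\mathbf b)+[\mathbf a,\mathbf b]}$ on $|B_{\mathbf a}\rangle$. For one sample $\mathbf a$, this gives
$$
\mathbb E\,(-1)^{[\mathbf a,\mathbf b]}=(-1)^{q(\mathbf b)}\langle P_{\mathbf b}\rangle^2. \tag{6}
$$
Since the swap equals $2^{-n}\sum_P P\otimes P$, we also have $(-1)^{q(\mathbf a)}=2^{-n}\sum_{\mathbf b}(-1)^{q(\mathbf b)+[\mathbf a,\mathbf b]}$ for every $\mathbf a$. The string $\mathbf a_j+\mathbf s$ is a sum of three independent samples, so
$$
\mathbb E\,(-1)^{e_j}=2^{-n}\sum_{\mathbf b}\langle P_{\mathbf b}\rangle^6=1-M. \tag{7}
$$

By Eq. (7), the expected number of nonzero $e_j$ is $2M$. By Eq. (5), this number is at least two on acceptance. Therefore $p\le M$.

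For the lower bound, condition on $\mathbf b=\mathbf a_3+\mathbf a_4$. Then $e_1=q(\mathbf b)+[\mathbf a_2,\mathbf b]$, and Eqs. (5) and (6) give
$$
R:=\mathbb E\,(-1)^{e_1+e_2}=\mathbb E_{\mathbf b}\langle P_{\mathbf b}\rangle^4\le\mathbb E_{\mathbf b}\langle P_{\mathbf b}\rangle^2=\mathbb E\,(-1)^{e_1}=1-M .
$$
Expand the rejection indicator $\prod_j\frac12\big(1+(-1)^{e_j}\big)$. Using the first identity in Eq. (5) and the symmetry of the samples,
$$
1-p=\tfrac18\big[1+4(1-M)+3R\big]\le1-\tfrac78M .\qquad∎
$$

For Haar-random $\psi$, one has $\mathbb E\langle P\rangle^6=O(d^{-3})$ for $P\ne\mathbb I$. Thus $1-M$ and $R$ both have mean $O(1/d)$, and $\mathbb E\,p=7/8-O(1/d)$.

## SUPPLEMENTAL MATERIAL

### I. Proofs of Theorem 2 and Corollary 1

Call one run of the concentration circuit a *block*. Each block leaves measured qubits in known basis states, and these serve as the ancillas below.

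**A. Proof of Theorem 2(a).** Run blocks until $G$ have accepted. By Eq. (3), this takes at most $8G/p\le64G/(7M)$ replicas in expectation. Then perform the measurement on $N$ fresh replicas using (F3). ∎

**B. Proof of Theorem 2(b).** We use the distillation theorem of Refs. [5,6] in the following form. For fixed $\gamma>0$, one stabilizer protocol takes independent copies of any qubit state with $\langle X\rangle+\langle Z\rangle\ge1+\gamma$ and produces the Hadamard eigenstate within trace distance $\eta$, using $\mathrm{polylog}(1/\eta)$ copies in expectation. Each such state implements a $T$ gate, and seven $T$ gates implement a Toffoli gate. It therefore suffices to produce independent copies of such a qubit from $O(1/M)$ replicas each, and to take $\eta=\epsilon/(7G)$.

The state $\rho^{\otimes8}$ is a mixture containing $\psi^{\otimes8}$ with weight $\lambda^8$. A block accepts with probability at least $\lambda^8p>M/2$. Its conditional output has fidelity
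$$
f\ge\frac{p}{p+\lambda^{-8}-1}
$$
with $|\mathrm{Tof}\rangle$. By Eq. (4) and convexity in $M\in[0,1]$,
$$
\lambda^{-8}-1\le M\big[(16/15)^8-1\big]<0.676\,M .
$$
Since $p\ge0.875M$, we obtain $f>0.564>9/16$.

A Hadamard gate on the third qubit maps $|\mathrm{Tof}\rangle$ to $|C\rangle=\mathrm{CCZ}|+\rangle^{\otimes3}$. Apply a random element of the Clifford group generated by the three operators $X_i\,\mathrm{CZ}_{jk}$, where $\{i,j,k\}=\{1,2,3\}$. This dephases the state in the basis $Z^{\mathbf e}|C\rangle$. Next apply a random invertible affine map of $\mathbb F_2^3$ fixing the point $111$. It fixes $|C\rangle$ and permutes the other seven basis states transitively, up to signs. The result is
$$
\nu|C\rangle\langle C|+(1-\nu)\,\mathbb I/8,\qquad \nu=(8f-1)/7>0.501 .
$$

Measure the first two qubits in the $X$ basis and keep the outcome $++$, which has probability at least $1/4$. This maps $|C\rangle$ to $(|0\rangle+\frac12|1\rangle)/\sqrt2$. The normalized remaining qubit has
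$$
\langle X\rangle+\langle Z\rangle=\frac{7\nu/8}{5\nu/8+(1-\nu)/4}=\frac{7\nu}{2+3\nu}>1.001 .\qquad∎
$$

**C. Proof of Theorem 2(c).** Put $M_0=\epsilon^2/(8N)$ and run $\big\lceil\frac{16}{7M_0}(G+4\ln\frac1\epsilon)\big\rceil$ blocks. If at least $G$ accept, perform the measurement exactly on fresh replicas.

Otherwise, use global Clifford shadows to estimate the fidelities with all $2^{O(n^2)}$ stabilizer states within $0.1$, with failure probability at most $\epsilon/2$. This takes $O(n^2+\log\frac1\epsilon)$ replicas [1]. Choose the stabilizer state with the largest estimate, and classically simulate the measurement on $N$ copies of it.

If $M\ge M_0$, the mean number of accepted blocks is at least $2G+8\ln\frac1\epsilon$. By the Chernoff bound, the second branch occurs with probability at most $\epsilon$.

If $M<M_0$, (F1) gives a stabilizer state $\sigma$ with fidelity at least $1-\epsilon^2/(4N)\ge0.99$ with $\psi$. Distinct stabilizer states have fidelity at most $1/2$, so every other stabilizer state has fidelity at most $0.6$ with $\psi$. The second branch thus selects $\sigma$ except with probability $\epsilon/2$. The trace distance between $\sigma^{\otimes N}$ and $\psi^{\otimes N}$ is at most $\epsilon/2$. Both branches therefore have error at most $\epsilon$. ∎

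**D. Proof of Corollary 1.** We simulate the hybrid shadow circuit of Ref. [2]. A control qubit in $|+\rangle$ conditionally shifts $t$ replicas of subsystem $A$ cyclically, at a cost of at most $n(t-1)$ Toffoli gates. Measuring the control in the $X$ basis with result $\pm$ leaves the first replica in the unnormalized state $(\rho_A\pm\rho_A^t)/2$.

Take a shadow snapshot of this replica and multiply it by the sign. The result is unbiased for $\rho_A^t$. Its second moments equal those of an ordinary snapshot of $\rho_A$, so the variance for $O_l$ is at most $\|O_{l,0}\|_{\rm sh}^2+\|O_l\|_\infty^2$. Median-of-means estimation [1] needs $O(K)$ shots for failure probability $\delta/2$. Apply Theorem 2(b) with $N=O(tK)$, $G=O(ntK)$ and error $\delta/5$. ∎

### II. Proof of Theorem 3

**A. Proof of part (a).** Let $\sigma$ be the stabilizer state given by (F1). Put $|\Psi\rangle=|\psi\rangle^{\otimes k}$, $|\Sigma\rangle=|\sigma\rangle^{\otimes k}$ and $\Delta=1-|\langle\Sigma|\Psi\rangle|^2\le2kM$.

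Let $E$ be the measurement effect for success. Let $E'$ be the effect for success followed by finding the output orthogonal to $|\mathrm{Tof}\rangle$. Exactness gives $E'|\Psi\rangle=0$, so $\langle\Sigma|E'|\Sigma\rangle\le\Delta$. On input $\Sigma$ the output is a stabilizer mixture, so (F2) gives $\langle\Sigma|E'|\Sigma\rangle\ge\frac7{16}\langle\Sigma|E|\Sigma\rangle$. Hence
$$
\sqrt p=\|\sqrt E\,\Psi\|\le\|\sqrt E\,\Sigma\|+\sqrt\Delta\le(1+4/\sqrt7)\sqrt\Delta,
$$
and $p\le13kM$. ∎

**B. Permutations that survive a stabilizer protocol.** For parts (b) and (c) we may assume that $n$ is large. By convexity, fix the classical randomness and take the ancillas to be pure. Measure every discarded qubit.

We use the standard reduction to commuting Pauli measurements [13]. At each stage, the Kraus operator of a branch is a scalar times $V\Pi$, where $V$ is a Clifford isometry and $\Pi$ is a stabilizer projector on the input. A measured Pauli operator that has a definite value on the range of $V\Pi$, or anticommutes with one of its stabilizers, leaves $\Pi$ unchanged. Any other measurement replaces $\Pi$ by $\Pi(\mathbb I\pm P)/2$, where $P$ commutes with the earlier generators and is independent of them.

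Each branch thus defines isotropic subspaces of Pauli labels
$$
0=L_0\subset L_1\subset\dots\subset L_J=L\subset\mathbb F_2^k\otimes\mathbb F_2^{2n},\qquad\dim L_j=j .
$$
The final projector $\Pi$ has rank at most $2^{n/2}$, so $J\ge kn-n/2$. Weight the branches by their probabilities on the maximally mixed input. Each new sign is then uniform given the past.

Let $s=\lfloor n/(8k)\rfloor$. A replica permutation $\pi\in S_k$ *survives* in a branch if $\|\Pi\pi\Pi\|_2^2\ge2^{-s}\,\mathrm{tr}\,\Pi$. The surviving set is closed under inversion.

**Lemma S1.** *With probability at least $1-k!\,2^{-s}$, the surviving permutations generate a group whose order is a power of two.*

We need a known fact about matrix products [14], whose short proof we include.

**Lemma S2.** *If a finite set of $k\times k$ matrices has nonzero products of every length, then some product of between $1$ and $k$ factors from the set is not nilpotent.*

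*Proof.* By König's lemma, there are a row vector $\xi$ and an infinite word in the matrices none of whose prefixes annihilates $\xi$. Order the matrices and take the lexicographically least such word $X_1X_2\cdots$. Put $\xi_i=\xi X_1\cdots X_i$, and let $t_i=X_{i+1}X_{i+2}\cdots$ be the tails. If $t_i<t_j$, minimality implies that some prefix of $t_i$ annihilates $\xi_j$.

Suppose that $t_0,\dots,t_k$ are distinct. Take a nontrivial linear relation among $\xi_0,\dots,\xi_k$, and among its terms choose the index $i$ with the least tail. A long prefix of $t_i$ annihilates every term except that one, which is a contradiction. So $t_i=t_j$ for some $i<j\le k$. Then $t_i$ repeats the word $X_{i+1}\cdots X_j$, and no power of this product annihilates $\xi_i$. ∎

*Proof of Lemma S1.* Fix $\pi$ and put $D_j=\{P\in L_j:\pi P\in L_j\}$. Let $\chi(P)$ be the eigenvalue of the Pauli string $P\in L$ on the range of $\Pi$. Expanding $\Pi$ gives
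$$
\frac{\|\Pi\pi\Pi\|_2^2}{\mathrm{tr}\,\Pi}=2^{-J}\sum_{P\in D_J}\chi(P)\chi(\pi P).
$$
The summand is a character of $D_J$. Survival therefore requires $\dim D_J\ge J-s$ and $\chi(P)=\chi(\pi P)$ throughout $D_J$.

Consider the linear map $D_j\to(L_j/L_{j-1})^2\cong\mathbb F_2^2$ given by $P\mapsto(P,\pi P)$. Its kernel is $D_{j-1}$. Call step $j$ *safe* if its image is $\{00,11\}$, and *risky* if the image contains $01$ or $10$. In the remaining case the image is zero.

The type of a step is fixed before its sign is drawn. At a risky step there is a $P\in D_j$ for which exactly one of $\chi(P)$ and $\chi(\pi P)$ depends on the new sign, so they agree with probability $1/2$. Hence $\pi$ survives $s$ or more risky steps with probability at most $2^{-s}$. Exclude these events for all $\pi$. Each survivor then has at least $J-3s$ safe steps, because
$$
J-s\le\dim D_J\le\#\text{safe}+2\,\#\text{risky}.
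$$

Extend scalars to the algebraic closure of $\mathbb F_2$. Define the *level* of $P\in L$ as the least $j$ with $P\in L_j$. Each safe step $j$ provides a vector of level $j$ that $\pi-1$ maps into $L_{j-1}$. These vectors have distinct levels. They span a subspace of codimension at most $3s$ in $L$, which $\pi-1$ maps into $L$ while strictly lowering the level of every nonzero vector. Under composition these codimensions at most add. So any product of between $1$ and $k$ operators $\pi-1$, with each $\pi$ surviving, has such a subspace of codimension at most $c=3sk\le3n/8$.

Suppose that the survivors do not generate a 2-group. Then the $k\times k$ matrices $\pi-1$ have nonzero products of every length. Otherwise each group element would be $1+Y$ with $Y$ nilpotent, and its order would be a power of two. By Lemma S2, a product $W$ of at most $k$ of these matrices has an eigenvalue $\zeta\ne0$. On the $2kn$-dimensional space of Pauli labels, $T=W-\zeta$ then has $\dim\ker T\ge2n$.

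The symplectic adjoint $W^*$ is the reversed product of the operators $\pi^{-1}-1$. Let $F,F'\subseteq L$ be the subspaces of codimension at most $c$ on which $W$ and $W^*$, respectively, lower levels. Since $\zeta\neq0$, the map $T$ is injective on $F$. Likewise $T^*=W^*-\zeta$ maps $F'$ injectively into $L$.

The space $(T^*F')^\perp$ has dimension at most $2kn-J+c$. It contains $\ker T$, and it contains $F$ because $L$ is isotropic. These two subspaces intersect trivially, so
$$
\dim\ker T\le(2kn-J+c)-(J-c)\le n+\tfrac34n<2n .
$$
This is a contradiction. ∎

**C. Proof of parts (b) and (c).** For a subgroup $H\le S_k$, define
$$
Q_H=\sum_{\pi\in H}\lambda^{|\pi|}\,\pi,
$$
where $|\pi|$ is the number of replicas moved by $\pi$. Expand $\rho^{\otimes k}$ and use $\mathbb E\,\psi^{\otimes j}=\sum_{\pi\in S_j}\pi/[d(d+1)\cdots(d+j-1)]$. This gives
$$
\big\|\mathbb E\,\rho^{\otimes k}-d^{-k}Q_{S_k}\big\|_1\le e^{k^2/d}-1 .
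$$

Let $K_\beta$ be the Kraus operator of branch $\beta$. Choose a Sylow 2-subgroup $H_\beta$ of $S_k$ containing all survivors if one exists, and an arbitrary Sylow 2-subgroup otherwise. Every permutation satisfies $\|\Pi\pi\Pi\|_1\le\mathrm{tr}\,\Pi$. By Cauchy–Schwarz, every non-survivor satisfies $\|\Pi\pi\Pi\|_1\le2^{-s/2}\,\mathrm{tr}\,\Pi$. Lemma S1 now gives
$$
\Big\|\omega-d^{-k}\sum_\beta K_\beta Q_{H_\beta}K_\beta^\dagger\Big\|_1\le e^{k^2/d}-1+k!\,2^{-s/2}+(k!)^2\,2^{-s}=2^{-\Omega(n/k)}, \tag{S1}
$$
where the last step uses $k\le n^{1/3}$.

*Part (c).* We have $Q_{H_\beta}\le|H_\beta|\,\mathbb I\le2^k\,\mathbb I$. The sum in Eq. (S1) is therefore at most $2^k$ times the output on the maximally mixed input. That output is a stabilizer mixture, so (F2) proves the claim.

*Part (b).* Let $\mathcal C$ be the cone of nonnegative combinations of stabilizer states. It is closed under tensor products and under $Y\mapsto K_\beta YK_\beta^\dagger$. By Eq. (S1), it suffices to show that $Q_H\in\mathcal C$ for each Sylow 2-subgroup $H$.

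Such a subgroup is a direct product of groups $H_m$ acting on disjoint sets of replicas, whose sizes $m$ are the powers of two in the binary expansion of $k$. Here $H_1$ is trivial, and $H_{2m}$ is generated by $H_m\times H_m$ and the exchange of the two halves. In particular $|H_m|=2^{m-1}$. It remains to treat $Q_m:=Q_{H_m}$, where $Q_1=\mathbb I\in\mathcal C$. We use the fact that the sum of two Bell-basis vectors is proportional to a stabilizer state.

Suppose first that $k\le7$. Depolarization is a stabilizer operation, so we may take $\lambda=1$. Only $m\le4$ occurs. The operator $Q_2$ is proportional to the projector onto the span of the $|B_{\mathbf a}\rangle$ with $q(\mathbf a)=0$. The operator $Q_4$ is proportional to the projector onto the span of the orthogonal vectors
$$
|B_{\mathbf a}\rangle|B_{\mathbf b}\rangle+|B_{\mathbf b}\rangle|B_{\mathbf a}\rangle,\qquad q(\mathbf a)=q(\mathbf b)=0,
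$$
indexed by unordered pairs. Both lie in $\mathcal C$.

Now suppose that $\lambda\le1/2$. For $m\ge2$, let $E_m\in\mathcal C$ project each of the $m/2$ pairs onto its symmetric subspace. Put $\kappa=(1+\sqrt2)/2$, so that $\kappa^2-\frac14=\kappa$. We prove by induction that
$$
Q_m-\kappa(2\lambda)^mE_m\in\mathcal C. \tag{S2}
$$
For $m=2$, the operator $Q_2=(1+\lambda^2)E_2+(1-\lambda^2)(\mathbb I-E_2)$ is diagonal in the Bell basis, and $4\kappa\lambda^2\le1+\lambda^2$. This proves the base case.

For the induction step, write $Q_{2m}=Q_m\otimes Q_m+\lambda^{2m}\Gamma$, where $\Gamma$ is the sum of the $4^{m-1}$ elements $g\in H_{2m}$ that exchange the halves. This set is closed under inversion and under multiplication by swaps within pairs, so $\Gamma=\Gamma^\dagger=\Gamma E_{2m}$. Each $g$ permutes the Bell-product basis $\{|e\rangle\}$ of the range of $E_{2m}$. Hence
$$
E_{2m}+\tfrac12(g+g^{-1})E_{2m}=\tfrac12\sum_e\big(|e\rangle+g|e\rangle\big)\big(\langle e|+\langle e|g^\dagger\big)\in\mathcal C .
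$$
Summing over $g$ gives $\Gamma+4^{m-1}E_{2m}\in\mathcal C$. The induction hypothesis gives $Q_m\otimes Q_m-\kappa^2(2\lambda)^{2m}E_{2m}\in\mathcal C$. Adding $\lambda^{2m}$ times the first operator to the second yields
$$
Q_{2m}-\big(\kappa^2-\tfrac14\big)(2\lambda)^{2m}E_{2m}\in\mathcal C,
$$
which is Eq. (S2) for $2m$. Thus every $Q_m$ lies in $\mathcal C$, and part (b) follows. ∎
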